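# Exact Entanglement Threshold for Fair and Efficient Equilibria in the Two-Parameter Quantum Volunteer's Dilemma

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Volunteer's Dilemma, $n$ players each receive a benefit of $2$ if somebody volunteers, and the volunteers split a cost of $1$. For the quantum version with two-parameter Eisert–Wilkens–Lewenstein strategies, Hebdon and Koh found the values of the entanglement parameter $\gamma$ at which two particular profiles are Nash equilibria. We determine the threshold over all profiles of the same game, pure or mixed, symmetric or not. An equilibrium that pays every player the optimal common payoff $2-\frac1n$ exists if and only if $\sin^2\gamma\ge\frac1n$ for even $n$, and $\sin^2\gamma\ge 1/(n\cos^2\frac{\pi}{2n})$ for odd $n$. For $n\ge10$ and every $\gamma$ below this threshold, all symmetric equilibria pay within $3/n$ of the classical symmetric equilibrium, whose payoff tends to $1.43$. Finally, for pure equilibria in which everyone volunteers with certainty, each qubit must have tangle at least $1/n$, for any input state and any entangler that commutes with the classical moves. This bound is attained for every $n$.

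## I. Introduction

Entanglement can change which outcomes of a game are stable. After Meyer's first example of a quantum strategy [1], Eisert, Wilkens, and Lewenstein (EWL) [2] introduced a protocol in which players act locally on an entangled state and are paid according to a joint measurement. Du *et al.* found that the equilibria of the EWL Prisoner's Dilemma change at definite levels of entanglement [3]. Such thresholds depend on the operations that the players are allowed [4, 5], and we work throughout with the two-parameter set used in Refs. [6, 7].

The Volunteer's Dilemma [8] models a public good that any one member of a group can supply. In the cost-sharing version of Weesie and Franzen [9], no classical Nash equilibrium is both fair and efficient. The pure equilibria place the whole cost on one player, and the symmetric mixed equilibrium sometimes produces no volunteer.

Koh, Kumar, and Goh [6] quantized this game. At maximal entanglement they found symmetric equilibria with the optimal common payoff $2-\frac1n$: a profile $Q^n$ for $n\le9$, and a profile $A^n$ for even $n$. The first has since been run on quantum hardware [10]. Hebdon and Koh [7] introduced an entanglement parameter $\gamma$. They proved that $Q^n$ is an equilibrium exactly when $\sin^2\gamma\ge1/(n\sin^2\frac\pi n)$, and that $A^n$ is one exactly when $n$ is even and $\sin^2\gamma\ge\frac1n$.

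These are thresholds for two profiles, and they give no lower bound on the entanglement that the game itself requires. Hebdon and Koh point out that other equilibria, possibly depending on $\gamma$, might exist below their thresholds. They also ask about more general input states.

In this paper we find the threshold of the game. Define

$$
\kappa_n=\begin{cases}1,& n\text{ even},\\ \cos^2\frac{\pi}{2n},& n\text{ odd},\end{cases}
\qquad
\gamma^*(n)=\arcsin\frac1{\sqrt{n\kappa_n}} .
\tag{1}
$$

We prove three results.

1. For every $n\ge2$, an equilibrium paying $2-\frac1n$ to every player exists if and only if $\gamma\ge\gamma^*(n)$. The lower bound covers asymmetric and mixed profiles (Theorem 1).
2. For $n\ge10$ and every $\gamma<\gamma^*(n)$, every symmetric equilibrium pays within $3/n$ of the classical symmetric payoff. The best symmetric equilibrium payoff therefore jumps at $\gamma^*(n)$, by an amount that tends to about $0.57$ (Theorem 2).
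3. For pure equilibria in which everyone volunteers with certainty, the threshold cannot be lowered by using another entangler that commutes with the classical moves. Entanglement is measured here by the largest one-qubit tangle. If the input state is also arbitrary, the least possible tangle is exactly $1/n$ (Theorem 3).

The existence half of Theorem 1 repeats the calculation of Ref. [7] with a better phase, and it is already in that paper for even $n$ and for $n=3$. Our main contribution is the lower bounds. They use the fact that an EWL payoff is a real quadratic form in a player's own strategy. This was used by Du *et al.* [3], and for mixed strategies by Landsburg [11] and by Bolonek-Lasoń and Kosiński [12]. The additional step here is to sum one stationarity condition over all players, which reduces the $2^n$ interference terms to a single one.

Section II defines the game, and Sec. III gives conditions that every equilibrium satisfies. Sections IV, V, and VI prove the three theorems. Section VII concludes.

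## II. Game-Theoretic Formulation

### A. The Classical Game

Let $n\ge2$, and let $S\subseteq[n]$ be the set of volunteers. Player $i$ receives the payoff $2-\ell_i(S)$, where the *loss* is

$$
\ell_i(S)=\begin{cases}2,&S=\emptyset,\\ 1/|S|,& i\in S,\\ 0,&\text{otherwise}.\end{cases}
$$

The losses satisfy

$$
\sum_i\ell_i(S)=1+(2n-1)\,\mathbb I[S=\emptyset].
\tag{2}
$$

The classical game has exactly one symmetric mixed equilibrium [9, Theorem 1]. In it, each player volunteers with probability $\alpha_n$, the unique solution in $(0,1)$ of $G(\alpha_n)=1$, where

$$
G(q)=(1-q)^{n-1}\bigl(1+(2n-1)q\bigr).
$$

Its payoff is

$$
\Pi_{\rm cl}(n)=\left(2-\tfrac1n\right)\bigl(1-(1-\alpha_n)^n\bigr).
$$

This tends to $2(1-\mathrm e^{-\omega})\approx1.4304$, where $\omega>0$ solves $\mathrm e^\omega=1+2\omega$ [6].

### B. The Quantum Game

Let $X,Y,Z$ be the Pauli matrices, and let $J^\gamma=\exp(-\mathrm i\frac\gamma2Y^{\otimes n})$ with $\gamma\in[0,\frac\pi2]$. Each player chooses a unitary

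$$
U=\begin{pmatrix}z&y\\-y&\bar z\end{pmatrix},\qquad z=\mathrm e^{\mathrm i\phi}\cos\tfrac\theta2,\quad y=\sin\tfrac\theta2,
$$

with $\theta\in[0,4\pi)$ and $\phi\in[0,2\pi)$. The strategy set $\Theta$ is thus the unit sphere $|z|^2+y^2=1$ in $\mathbb C\times\mathbb R$. Equivalently, it consists of all $U\in\mathrm{SU}(2)$ with $\operatorname{Tr}(XU)=0$.

The state $(J^\gamma)^\dagger(\bigotimes_iU_i)J^\gamma|0^n\rangle$ is measured in the computational basis, and the players whose bits are $0$ volunteer. The two classical moves are the identity and the *flip* $\mathrm iY$. The strategies of Refs. [6, 7] are $Q=(0,\frac\pi n)$ and $A=(0,\frac\pi2)$ in the coordinates $(\theta,\phi)$.

### C. Nash Equilibria and Key Definitions

A mixed strategy is a probability distribution on $\Theta$, and the players randomize independently. Let $L_i$ be the expected loss of player $i$. A profile is a *Nash equilibrium* if no player can lower their expected loss by changing only their own strategy. It is *symmetric* if all players use the same distribution.

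Let $P$ be the probability that nobody volunteers. Equation (2) gives

$$
\sum_iL_i=1+(2n-1)P .
\tag{3}
$$

The largest possible common payoff is therefore $2-\frac1n$. We call a profile *fair and efficient* if $L_i=\frac1n$ for all $i$. This forces $P=0$.

Throughout, we write

$$
h=\sin^2\gamma,\qquad \sigma_i=\mathbb E\,y_i^2,\qquad q_i=1-\sigma_i,\qquad u_i=\mathbb E\,z_i^2 ,
$$

so that $|u_i|\le q_i$. A set subscript on $z,y,\sigma,q$, or $u$ denotes a product, as in $z_T=\prod_{i\in T}z_i$, and $-i$ denotes $[n]\setminus\{i\}$. We also define

$$
b_T=\mathbb E(\operatorname{Im}z_T)^2=\tfrac12(q_T-\operatorname{Re}u_T)\in[0,q_T].
$$

## III. Equilibrium Conditions for Arbitrary Strategy Profiles

The first lemma restates Lemma 2 of Ref. [7] in our notation. Appendix A contains a short derivation.

**Lemma 1.** *For a pure profile, the set of volunteers equals $S$ with probability $D(S)+C(S)$, where*

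$$
D(S)=y_{S^c}^2\bigl(|z_S|^2-h(\operatorname{Im}z_S)^2\bigr)+h\,y_S^2(\operatorname{Im}z_{S^c})^2,
$$

$$
C(S)=-(-1)^{|S|}\,y_{[n]}\operatorname{Im}z_{S^c}\times
\begin{cases}2(-1)^{n/2}\sin\gamma\,\operatorname{Re}z_S,&n\text{ even},\\ (-1)^{(n+1)/2}\sin2\gamma\,\operatorname{Im}z_S,&n\text{ odd}.\end{cases}
$$

For a mixed profile, put $c=\frac12\mathbb E\,C(\emptyset)$ and $\varepsilon=\sqrt{h\,b_{[n]}}$. Lemma 1 and the Cauchy–Schwarz inequality give

$$
P=\sigma_{[n]}+2c+\varepsilon^2,\qquad |c|\le\varepsilon\sqrt{\sigma_{[n]}},\qquad c=0\ \text{ for odd }n .
\tag{4}
$$

Next define

$$
\Phi_i=2\sigma_{-i}+hB_i,\qquad B_i=\sum_{F\subsetneq -i}\frac{\sigma_F\,b_{(-i)\setminus F}}{|F|+1}.
$$

Separating the term $F=\emptyset$, and using $b_T\le q_T$ in the other terms, gives

$$
0\le B_i\le b_{-i}+\tfrac12(1-q_{-i}-\sigma_{-i})\le1-\sigma_{-i}.
\tag{5}
$$

The next lemma, proved in Appendix B, shows in particular that $\Phi_i$ is the loss of player $i$ after deviating to the flip.

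**Lemma 2.** *If player $i$ deviates to $(z,y)$, their expected loss is*

$$
\Lambda_i(z,y)=\Phi_i\,y^2+y\,\Lambda_i^{(1)}(z)+\Lambda_i^{(2)}(z).
\tag{6}
$$

*Here $\Lambda_i^{(1)}$ is a real linear form, $\Lambda_i^{(2)}$ is a real quadratic form, and the middle term is exactly the contribution of the terms $C(S)$. In a Nash equilibrium, $L_i\le\Phi_i$ and*

$$
\sigma_i(\Phi_i-L_i)=-\tfrac12\sum_S\ell_i(S)\,\mathbb E\,C(S)
\tag{7}
$$

*for every $i$. Moreover,*

$$
\sum_i\sigma_i(\Phi_i-L_i)=-(2n-1)c .
\tag{8}
$$

The parity of $n$ enters the threshold through the following observation.

**Lemma 3.** *If $n$ is odd and $\sum_{i=1}^n\phi_i\in\pi\mathbb Z$, then $\sin^2\phi_i\le\kappa_n$ for some $i$.*

*Proof.* Otherwise each $\phi_i$ is at distance less than $\frac\pi{2n}$ from $\frac\pi2+\pi\mathbb Z$. Since $n$ is odd, the sum is then at distance less than $\frac\pi2$ from $\frac\pi2+\pi\mathbb Z$, and so it is not in $\pi\mathbb Z$. ∎

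## IV. Fair and Efficient Nash Equilibria

**Theorem 1.** *Let $n\ge2$ and $\gamma\in[0,\frac\pi2]$. The game of Sec. II has a fair and efficient Nash equilibrium, pure or mixed, symmetric or not, if and only if $\gamma\ge\gamma^*(n)$. In that range, one such equilibrium is the pure symmetric profile $K^n$, where $K=(0,\frac\pi n\lfloor\frac n2\rfloor)$.*

The table compares the least admissible values of $\sin\gamma$ for small odd $n$.

| $n$ | 3 | 5 | 7 | 9 | 11 |
|---|---|---|---|---|---|
| Profiles of Ref. [7] | 0.667 | 0.761 | 0.871 | 0.975 | none |
| Optimum over all profiles | 0.667 | 0.470 | 0.388 | 0.338 | 0.305 |

### A. Payoff for Strategy Profile $K^n$

Let $\phi=\frac\pi n\lfloor\frac n2\rfloor$, so that $n\phi\in\pi\mathbb Z$ and $\sin^2\phi=\kappa_n$. Under $K^n$, all $y_i$ vanish and $z_{[n]}=\pm1$. By Lemma 1, everyone volunteers, and each loss is $\frac1n$.

Suppose that player $i$ deviates. The other players still have $y_j=0$, so every $C(S)$ vanishes, and

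$$
\Phi_i=h\sin^2((n-1)\phi)=h\kappa_n .
$$

A deviation with $y=0$ can produce only $S=[n]$ or $S=\emptyset$, so $\Lambda_i^{(2)}(z)\ge|z|^2/n$. Hence

$$
\Lambda_i(z,y)\ge h\kappa_n\,y^2+\tfrac1n|z|^2 .
$$

This is at least $\frac1n$ when $nh\kappa_n\ge1$, which proves sufficiency.

### B. Lower Bound on Entanglement for All Strategy Profiles

Consider any equilibrium with $L_i=\frac1n$ for all $i$.

*Step 1: $h\ge\frac1n$.* By Eq. (4), $0=P\ge(\sqrt{\sigma_{[n]}}-\varepsilon)^2$. Therefore $\varepsilon^2=\sigma_{[n]}$ and $c=-\sigma_{[n]}$. Substituting into Eq. (8) gives

$$
nh\sum_i\sigma_iB_i=\sum_i\sigma_i(1-\sigma_{-i}).
$$

If the right side is positive, Eq. (5) yields $nh\ge1$. If it is zero, then the $\sigma_i$ are all $1$ or all $0$. The first case would give $P=1$. In the second case, $\frac1n\le\Phi_i=hB_i\le h$. This proves the theorem for even $n$.

Now let $n$ be odd, and suppose for a contradiction that $nh\kappa_n<1$. Since $\kappa_n\ge\frac34$, we have $1\le nh<\frac43$. Equation (4), with $c=P=0$, gives $\sigma_{[n]}=b_{[n]}=0$. Fix a player $j$ with $\sigma_j=0$.

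*Step 2: $0<\sigma_k<1$ for every $k\ne j$.* Suppose that $q_k=0$, and choose $i\notin\{j,k\}$. Then $\sigma_{-i}=b_{-i}=0$, so Eq. (5) gives $\Phi_i\le h/2<\frac1n$. This contradicts $L_i\le\Phi_i$. Thus every $q_k$ is positive.

The equation $b_{[n]}=0$ now forces $u_k=q_k\mathrm e^{2\mathrm i\phi_k}$ for all $k$, with $\sum_k\phi_k\in\pi\mathbb Z$. By Lemma 3, some $i$ satisfies

$$
b_{-i}=q_{-i}\sin^2\phi_i\le\kappa_nq_{-i}.
$$

Equation (5) then gives $B_i\le\kappa_n$, so $\frac1n\le2\sigma_{-i}+h\kappa_n$. It follows that $\sigma_{-i}>0$. Hence $i=j$, and all other $\sigma_k$ are positive.

*Step 3: the losses cannot all be equal.* Since $y_j=0$ almost surely, all the terms $C(S)$ vanish. By Lemma 1, the outcome can be sampled as follows. Form a random set $F$ by including each player $k$ independently with probability $\sigma_k$. Put

$$
f=|F|,\qquad t=h\,b_{F^c}/q_{F^c}\in[0,h].
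$$

The set of volunteers is $F$ with probability $t$, and $F^c$ otherwise.

Fix $k\ne j$, and let $\mathbb E'$ denote expectation conditional on $k\in F$. Player $j$ is never in $F$, and $P=0$. Therefore

$$
L_j=\mathbb E\,\frac{1-t}{n-f},\qquad
L_k=\mathbb E\left[\frac{1-t}{n-f}\,\mathbb I[k\notin F]\right]+\sigma_k\Phi_k,\qquad
\Phi_k=\mathbb E'\,\frac tf .
$$

Equation (7) gives $\Phi_k=L_k=\frac1n$. Together with $L_j=L_k$, this yields

$$
\mathbb E'\,\frac{1-t}{n-f}=\mathbb E'\,\frac tf=\frac1n,
\qquad\text{so}\qquad
\mathbb E'\left[(n-1)\frac{1-t}{n-f}+\frac tf-1\right]=0 .
$$

The expression in brackets equals

$$
\frac{(f-1)(f-nt)}{f(n-f)} .
$$

It is zero for $f=1$. It is positive for $f\ge2$, because $nt<\frac43$. By Step 2 and $n\ge3$, the event $f\ge2$ has positive conditional probability. This contradiction proves Theorem 1. ∎

## V. Symmetric Nash Equilibria below the Threshold

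Theorem 1 does not exclude nearly efficient equilibria below $\gamma^*(n)$. For large groups, we now exclude symmetric ones.

**Theorem 2.** *Let $n\ge10$ and $0\le\gamma<\gamma^*(n)$. The game of Sec. II has a symmetric Nash equilibrium in mixed strategies. The payoff $\Pi$ of every symmetric Nash equilibrium, pure or mixed, satisfies*

$$
|\Pi-\Pi_{\rm cl}(n)|\le\tfrac52\sin^2\gamma+6n\,2^{-n}\sin\gamma<\frac3n .
$$

Existence is standard. The losses depend on a mixed strategy only through the second-moment matrix of $(\operatorname{Re}z,\operatorname{Im}z,y)$, and they are linear in each player's matrix. These matrices form the compact convex set of real positive semidefinite $3\times3$ matrices of trace one. Kakutani's theorem, applied to the best responses against $n-1$ copies of a matrix, gives a symmetric equilibrium.

### A. The Balance Equation

Fix a symmetric equilibrium and drop the player indices. Write $b_k$ for $b_T$ with $|T|=k$. By Eq. (3), $nL=1+(2n-1)P$ and $\Pi=(2-\frac1n)(1-P)$. When $\sigma>0$, Eqs. (4) and (8) give

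$$
1-G(q)=nhB+(2n-1)R,\qquad R=\left(\tfrac1\sigma-2\right)c-\varepsilon^2 .
\tag{9}
$$

At $\gamma=0$ this is the classical condition $G(q)=1$. The following lemma, proved in Appendix C, is the step that uses the exact value of the threshold.

**Lemma 4.** *If $n\ge10$ and $\gamma<\gamma^*(n)$, then every symmetric Nash equilibrium has $\sigma\ge\frac12$.*

### B. Payoff below the Threshold

Since $1/\kappa_{11}<1.021$, the hypotheses of Theorem 2 imply

$$
nh<1.021,\qquad h<\tfrac1{10},\qquad\sin\gamma<\tfrac13 .
\tag{10}
$$

Put $\Delta=|c|+\varepsilon^2$. We have $\varepsilon^2\le hq^n$, and $q\le\frac12\le\sigma$ by Lemma 4. Equation (4) therefore gives

$$
|R|\le\Delta\le\tfrac43\sin\gamma\,(\sigma q)^{n/2}\le\tfrac43\,2^{-n}\sin\gamma,\qquad|P-\sigma^n|\le2\Delta .
\tag{11}
$$

We also have

$$
nB\le\sum_{m=0}^{n-1}\binom n{m+1}\sigma^mq^{n-1-m}\le\frac1\sigma .
$$

Hence Eq. (9) implies

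$$
-(2n-1)\Delta\le1-G(q)\le\frac h\sigma+(2n-1)\Delta .
\tag{12}
$$

To locate $q$, we use the derivatives

$$
G'(x)=-n(1-x)^{n-2}\bigl((2n-1)x-1\bigr),\qquad
G''(x)=-n(n-1)(1-x)^{n-3}\bigl(3-(2n-1)x\bigr).
$$

The function $G$ is concave on $[0,\frac1n]$, with $G(0)=1$ and $G(\frac1n)>2.9/\mathrm e>1.06$. Thus $G(x)-1\ge0.06\,nx$ on this interval. In particular, $\alpha_n>\frac1n$.

The value $q=0$ is impossible, since every loss would be $2$ and a deviation to the identity would give loss $1$. If $0<q\le\frac1n$, then Eqs. (10)–(12) give

$$
G(q)-1\le nq^{n/2}\le10^{-4}nq,
$$

which contradicts the preceding paragraph. Hence $q>\frac1n$.

Equations (10)–(12) also give $1-G(q)<\frac14$. The function $G$ decreases on $[\frac1n,1]$, and $G(\frac15)=(\frac45)^{n-1}\frac{2n+4}5<0.65$ for $n\ge10$. Therefore $q<\frac15$, and $h/\sigma\le\frac54h$.

Finally, $-G'(x)\ge n(1-x)^{n-1}$ for $x\ge\frac1n$. Integrating between $\alpha_n$ and $q$ gives

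$$
|\sigma^n-(1-\alpha_n)^n|\le|1-G(q)|\le\tfrac54h+(2n-1)\Delta .
$$

By Eq. (11),

$$
|\Pi-\Pi_{\rm cl}(n)|\le\tfrac52h+2(2n+1)\Delta\le\tfrac52h+6n\,2^{-n}\sin\gamma .
$$

By Eq. (10), the right side is less than $2.56/n+2n\,2^{-n}<3/n$. This proves Theorem 2. ∎

## VI. General Entanglers and Input States

We now replace $J^\gamma$ by any $n$-qubit unitary $J$ that commutes with every $Y_i$. This is the EWL requirement that the entangler commute with the classical moves [2]. The players receive an arbitrary $n$-qubit state $\xi$ and apply strategies from $\Theta$. Then $J^\dagger$ is applied, and the qubits are measured and scored as before. The standard protocol has the input $|\psi\rangle=J|0^n\rangle$.

Suppose that a pure profile makes everyone volunteer with certainty. Then $\bigotimes_iU_i$ maps $\xi$ to $|\psi\rangle$, so $\xi$ is pure and locally equivalent to $|\psi\rangle$. We measure the entanglement of qubit $i$ with the others by the *tangle* $\tau_i=4\det\rho_i$ [13], where $\rho_i$ is the reduced state of $|\psi\rangle$. The input $\xi$ has the same tangles. For $J=J^\gamma$, we have $\tau_i=\sin^2\gamma$.

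**Theorem 3.** *Let $n\ge2$, and let $J$ commute with every $Y_i$. Suppose that a pure profile in $\Theta^n$ is a Nash equilibrium in which everyone volunteers with certainty.*

*(a) For an arbitrary input, $\tau_i\ge\frac1n$ for every $i$.*

*(b) For the input $J|0^n\rangle$, $\max_i\tau_i\ge1/(n\kappa_n)$.*

*Both bounds are attained for every $n$.*

### A. Payoff of a Deviating Player

Benjamin and Hayden [4] observed that unrestricted unitaries let a player counter the EWL equilibrium. We use a version of such a counter-move that stays inside $\Theta$.

Fix a player $i$. Since $\langle\psi|Y_i|\psi\rangle=0$, we can write $\rho_i=\frac12(I+rN_i)$. Here $r=\sqrt{1-\tau_i}$, and $N_i$ is a real unit combination of $X$ and $Z$ on qubit $i$. Consider

$$
V_\lambda=\mathrm iY\,\mathrm e^{\mathrm i\lambda N_i}U_i\in\mathrm{SU}(2).
$$

The number $\operatorname{Tr}(XV_\lambda)$ is purely imaginary and linear in $(\cos\lambda,\sin\lambda)$. It therefore vanishes for some $\lambda$, and for this value $V_\lambda\in\Theta$.

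Put $\tilde N=J^\dagger N_iJ$. This Hermitian unitary anticommutes with $Y_i$ and commutes with $\Gamma=\prod_{j\ne i}Y_j$. After the deviation $V_\lambda$, the final state is, up to a phase,

$$
Y_i\bigl(\cos\lambda+\mathrm i\sin\lambda\,\tilde N\bigr)|0^n\rangle .
$$

Define

$$
\beta=|\langle0^n|\Gamma\tilde N|0^n\rangle|,\qquad\mu=|\langle0^n|\Gamma Y_i\tilde N|0^n\rangle| .
$$

In the state $Y_i\tilde N|0^n\rangle$, player $i$ alone abstains with probability $r^2$, nobody volunteers with probability $\beta^2$, and player $i$ alone volunteers with probability $\mu^2$. These outcomes give player $i$ the losses $0$, $2$, and $1$. Every other outcome gives a loss of at most $\frac12$. The $\cos\lambda$ term affects only the outcome in which $i$ alone abstains. Whenever $V_\lambda\in\Theta$, the equilibrium condition thus implies

$$
\frac1n\le\sin^2\lambda\;\frac{\tau_i+3\beta^2+\mu^2}2 .
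\tag{13}
$$

The operators $\tilde N$ and $M=\mathrm iY_i\tilde N$ are anticommuting Hermitian unitaries, so $\langle\tilde N\rangle^2+\langle M\rangle^2\le1$ in every state. Both commute with $\Gamma$. Also, $\langle0^n|\tilde N|0^n\rangle=r$ and $\langle0^n|M|0^n\rangle=\operatorname{Tr}(\rho_i\,\mathrm iYN_i)=0$. In one of the two states $(1\pm\Gamma)|0^n\rangle/\sqrt2$, we therefore have $\langle\tilde N\rangle=r+\beta$ and $|\langle M\rangle|=\mu$. Hence

$$
(r+\beta)^2+\mu^2\le1 .
\tag{14}
$$

If $r\ge\frac12$, then $\beta\le1-r\le r$, and Eqs. (13) and (14) give

$$
\frac1n\le\sin^2\lambda\,\bigl(\tau_i-\beta(r-\beta)\bigr)\le\tau_i\sin^2\lambda .
\tag{15}
$$

### B. Lower Bound on Entanglement for General Entanglers

*Part (a).* If $r\ge\frac12$, the claim follows from Eq. (15). Otherwise $\tau_i>\frac34>\frac1n$.

*Part (b).* For even $n$, this follows from part (a). Let $n$ be odd, and suppose that $\tau_i<1/(n\kappa_n)\le\frac49$ for all $i$. Then $r>\sqrt5/3>\frac12$ for every qubit.

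The state $|\psi\rangle$ is now an eigenvector of $\bigotimes_iU_i$, so $U_i$ commutes with $\rho_i$. It follows that $U_i=\mathrm e^{\mathrm i\phi_iN_i}$ for some real $\phi_i$. The choice $\lambda=-\phi_i$ gives $V_\lambda=\mathrm iY\in\Theta$. Equation (15) then shows that $\sin^2\phi_i>\kappa_n$ for all $i$.

Expand $|\psi\rangle$ in the joint eigenbasis $|s\rangle$, $s\in\{\pm1\}^n$, of $N_1,\dots,N_n$. The operator $\bigotimes_iU_i$ has eigenvalue $\exp(\mathrm i\sum_js_j\phi_j)$ on $|s\rangle$. If both $|s\rangle$ and $|{-s}\rangle$ occurred in $|\psi\rangle$, we would have $\sum_js_j\phi_j\in\pi\mathbb Z$, contrary to Lemma 3. Since $Y^{\otimes n}N_i$ maps $|s\rangle$ to a multiple of $|{-s}\rangle$, we conclude that

$$
\mu=|\langle\psi|Y^{\otimes n}N_i|\psi\rangle|=0 .
$$

Moreover, $\beta\le1-r=\tau_i/(1+r)$ and $(1+r)^2>3$, so $3\beta^2\le\tau_i^2$. Equation (13) now gives the contradiction

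$$
\frac1n\le\frac{\tau_i(1+\tau_i)}2\le\frac{13}{18}\tau_i\le\kappa_n\tau_i<\frac1n .
$$

*Attainment.* The bound in (b) is attained by $K^n$ at $\gamma=\gamma^*(n)$. For (a), take $J=J^\gamma$ with $\sin^2\gamma=\frac1n$, the input $Z^{\otimes n}J|0^n\rangle$, and $U_i=\mathrm iZ$ for all $i$. Everyone volunteers. A deviation by player $i$ to $(z,y)$ produces, up to a phase, the state

$$
\operatorname{Re}z\,|\zeta\rangle+\mathrm i\operatorname{Im}z\,|0^n\rangle+\mathrm iy\,Y_i|\zeta\rangle,
\qquad
|\zeta\rangle=J^\dagger Z_iJ|0^n\rangle=\cos\gamma\,|0^n\rangle+\mathrm i^{n+1}\sin\gamma\,|1^n\rangle .
$$

With probability $|z|^2$, either everybody or nobody volunteers. With probability $y^2/n$, player $i$ volunteers alone. The loss is at least $\frac1n$, so the profile is an equilibrium. ∎

## VII. Conclusion

With two-parameter strategies, the Quantum Volunteer's Dilemma has a fair and efficient equilibrium exactly when $\gamma\ge\gamma^*(n)$. The thresholds of Hebdon and Koh for $A^n$ and $Q^3$ are thus optimal over all profiles. For odd $n\ge5$, the optimum is reached by $K^n$ and by neither of their profiles.

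For $n\ge10$, any smaller amount of entanglement changes the symmetric equilibrium payoff by less than $3/n$. In large groups, essentially the whole quantum advantage in symmetric play therefore appears at the threshold.

For general entanglers, our lower bound covers only pure equilibria in which everyone volunteers with certainty. We leave open whether another entangler can support a different fair and efficient outcome with less entanglement, and how noise changes the threshold.

## Appendix A: Proof of Lemma 1—Deriving the Outcome Distribution

Let $\mathcal U=\bigotimes_iU_i$, $\mathcal Y=Y^{\otimes n}$, and $\mathcal U'=\mathcal Y\mathcal U\mathcal Y$. The operator $\mathcal U'$ is obtained from $\mathcal U$ by conjugating every $z_i$. Expanding $J^\gamma$ gives

$$
(J^\gamma)^\dagger\,\mathcal UJ^\gamma=\tfrac12(\mathcal U+\mathcal U')+\tfrac12(\cos\gamma+\mathrm i\sin\gamma\,\mathcal Y)(\mathcal U-\mathcal U').
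$$

Let $|S\rangle$ be the basis state with zeros exactly on $S$. Then $\langle S|\mathcal U|0^n\rangle=(-1)^{n-|S|}y_{S^c}z_S$ and $\mathcal Y|S^c\rangle=\mathrm i^n(-1)^{|S|}|S\rangle$. The amplitude of $|S\rangle$ is therefore

$$
(-1)^{n-|S|}y_{S^c}\bigl(\operatorname{Re}z_S+\mathrm i\cos\gamma\operatorname{Im}z_S\bigr)-\mathrm i^n\sin\gamma\;y_S\operatorname{Im}z_{S^c}.
$$

The squared moduli of these two terms add up to $D(S)$, and their cross term is $C(S)$. ∎

## Appendix B: Proof of Lemma 2—Deriving the Equilibrium Conditions

Each of the two terms of $D(S)$ is either a multiple of $y_i^2$ or a real quadratic form in $z_i$. The term $C(S)$ is $y_i$ times a real linear form in $z_i$. Multiplying by $\ell_i(S)$, summing over $S$, and averaging over the other players gives the form (6).

The coefficient of $y_i^2$ has two parts. The first term of $D(S)$ contributes when $i\notin S$. Among these sets only $S=\emptyset$ carries a loss, and it gives $2\sigma_{-i}$. The second term contributes when $S=F\cup\{i\}$, and it gives $hB_i$ because $b_\emptyset=0$.

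In an equilibrium, the quadratic form

$$
\Lambda_i(z,y)-L_i(|z|^2+y^2)
$$

is nonnegative on $\mathbb C\times\mathbb R$. In particular, $L_i\le\Phi_i$. The form has mean zero under the strategy of player $i$, so it vanishes almost surely, and hence so does its gradient. The derivative in $y$ gives

$$
2y_i(\Phi_i-L_i)+\Lambda_i^{(1)}(z_i)=0\quad\text{almost surely}.
$$

Multiplying by $y_i/2$ and averaging proves Eq. (7).

In $\sum_SD(S)$, the terms containing $h$ cancel under $S\leftrightarrow S^c$. The remaining terms add up to $\prod_i(y_i^2+|z_i|^2)=1$. Hence $\sum_SC(S)=0$, and Eq. (2) gives

$$
\sum_i\sum_S\ell_i(S)\,\mathbb E\,C(S)=(2n-1)\,\mathbb E\,C(\emptyset)=2(2n-1)c .
$$

Summing Eq. (7) over $i$ now proves Eq. (8). ∎

## Appendix C: Proof of Lemma 4—Excluding Equilibria with Few Flips

Suppose that a symmetric equilibrium has $\sigma<\frac12$.

*Case 1: $nh<1$.* If $\sigma=0$, then $\frac1n\le L\le\Phi\le h$, which is false. If $\sigma>0$, then Eq. (9) reads

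$$
1-\sigma^{n-1}-nhB=(2n-1)\bigl(\sigma^{n-1}q+R\bigr).
$$

By Eq. (5), the left side is at least

$$
\tfrac12(1-\sigma^{n-1}-q^{n-1})\ge\tfrac12(1-\sigma^2-q^2)=\sigma q>\tfrac\sigma2 .
$$

By Eq. (4), and after maximizing over $\varepsilon$,

$$
R\le(1-2\sigma)\sigma^{n/2-1}\varepsilon-\varepsilon^2\le\tfrac14(1-2\sigma)^2\sigma^{n-2}.
$$

Since $\sigma q+\frac14(1-2\sigma)^2=\frac14$, the right side is at most $\frac14(2n-1)\sigma^{n-2}$. It follows that $2<(2n-1)2^{3-n}$, which is false for $n\ge10$.

*Case 2: $1\le nh<1/\kappa_n$.* Here $n$ is odd, $n\ge11$, and $nh<1.021$. Put $d=1-q^{n-1}$. Then $\sigma\le d$, and

$$
2n\sigma^{n-1}\le2n\,2^{2-n}\sigma\le d/20 .
$$

Since $c=0$ and $(2n-1)h\ge1$, we have $nL\ge1+b_n$. The inequality $L\le\Phi$ and Eq. (5) give

$$
1+b_n\le\frac d{20}+nhB,\qquad B\le b_{n-1}+\frac d2\le1-\frac d2 .
\tag{C1}
$$

Hence $b_n+0.46\,d\le0.021$. In particular, $d<0.05$. Since $q^n\ge(1-d)^2$, we obtain

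$$
1-q^n\le2d,\qquad\operatorname{Re}u^n=q^n-2b_n>0.85 .
\tag{C2}
$$

We next bound the argument of $u^n$. Let one player replace $(z,y)$ by $(\mathrm e^{\mathrm i\delta}z,y)$ throughout their mixed strategy. Put $v=\mathbb E[yz]$, so that $|v|^2\le\sigma$. By Lemma 1 and the identity $\frac1k\binom{n-1}{k-1}=\frac1n\binom nk$, the part of this player's loss that depends on $\delta$ is

$$
\frac h{2n}\operatorname{Re}\bigl(\mathrm e^{2\mathrm i\delta}W\bigr)\pm\frac{\sin2\gamma}n\sum_{k=1}^n(-1)^k\binom nk\operatorname{Im}\bigl(\mathrm e^{\mathrm i\delta}v^k\bigr)\operatorname{Im}\bigl(v^{n-k}\bigr),
$$

where the sign depends only on $n$, and

$$
W=\sum_{k=1}^{n-1}\binom nk\sigma^{n-k}u^k-(2n-1)u^n .
$$

In an equilibrium, the derivative at $\delta=0$ vanishes. Using $h\ge\frac1n$ and $4\sigma<\frac15$, we find

$$
|\operatorname{Im}W|\le\frac{\sin2\gamma}h\,2^n|v|^n\le2\sqrt n\,(4\sigma)^{n/2}\le8\sqrt n\,5^{1-n/2}\sigma\le d .
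$$

The sum in $W$ has modulus at most $1-q^n\le2d$. Therefore $|\operatorname{Im}u^n|\le3d/(2n-1)\le d/7$. By Eq. (C2), the principal argument $\eta$ of $u^n$ satisfies $|\eta|\le|\tan\eta|\le d/5$.

The argument of $u^{n-1}$ consequently lies within $|\eta|$ of a multiple of $2\pi/n$. Since $n$ is odd, the cosine of every such multiple is at least $-\cos\frac\pi n$. Hence

$$
b_{n-1}\le\tfrac12q^{n-1}\left(1+\cos\tfrac\pi n+|\eta|\right)\le(1-d)\kappa_n+\frac d{10}.
$$

Because $\kappa_n>0.9$, Eq. (C1) gives

$$
B\le\kappa_n-(\kappa_n-0.6)\,d\le\kappa_n\left(1-\frac d3\right).
$$

Finally, $nh\kappa_n<1$, so the first inequality in Eq. (C1) yields

$$
1<\frac d{20}+1-\frac d3\le1 .
$$

This contradiction completes the proof. ∎
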